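# THE GAIN FROM THE DUAL VARIABLE IN A SELF-ADAPTIVE ALGORITHM FOR THE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhao added a dual variable to the self-adaptive algorithm of Cui and Wang and observed that it can save iterations. We ask how large the saving can be on a single problem. We use constant parameters, start the dual variable at zero, and count the iterations needed to reach a fixed relative accuracy from the worst starting point. We assume linear error bounds, with a fixed constant for the first operator and with constant $\kappa$ for the split constraint. If both algorithms use the same relaxation parameter, the largest gain has order $\kappa^2$. If the Cui–Wang algorithm is optimally tuned and the split constraint satisfies a uniform interior-point condition, the largest gain has order $\kappa$. Both orders are attained by convex split feasibility problems in the plane. Without the interior-point condition, a discontinuous demicontractive operator gives a gain of order $\kappa^2$ over every tuning.

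**Keywords.** Demicontractive operators; Dual variable; Error bound; Iteration complexity; Self-adaptive stepsize.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces. We write $F(U)$ for the fixed point set of a mapping $U$, $P_C$ for the metric projection onto $C$, $d(x,C)$ for the distance to $C$, $B(z,t)$ for a closed ball, and $t_+=\max\{t,0\}$. For $\beta\in[0,1)$, a mapping $U$ with $F(U)\ne\emptyset$ is $\beta$-demicontractive exactly when its normalized residual $R_U=\frac{1-\beta}{2}(I-U)$ satisfies

$$\langle R_Ux,x-a\rangle\ge\|R_Ux\|^2\quad\text{for all }x\text{ and all }a\in F(U).\tag{1.1}$$

The set $F(U)$ is then closed and convex. We say that $U$ is of *projection type* if $R_U=I-P_{F(U)}$.

Let $U$ be $\beta_1$-demicontractive on $H_1$, let $T$ be $\beta_2$-demicontractive on $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split common fixed point problem (SCFP), which goes back to Censor and Segal [1], asks for a point of

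$$\Gamma=C\cap D,\qquad C=F(U),\quad D=A^{-1}(F(T)).$$

We always assume that $\emptyset\ne\Gamma\ne H_1$.

Building on the primal-dual method of Chen, Huang and Zhang [2], Wang and Zhao [3, Algorithm 3.1] proposed an iteration with a dual variable $v_k$. In terms of the normalized residuals, it reads

$$\begin{cases}
r_k=R_TAx_k,\qquad g_k=\omega\dfrac{\|r_k\|^2}{\|A^*r_k\|^2}A^*r_k,\qquad y_k=x_k-g_k,\\[2mm]
v_{k+1}=cR_U\big(y_k+(1-\lambda)v_k\big),\\[1mm]
x_{k+1}=y_k-\lambda v_{k+1},
\end{cases}\tag{1.2}$$

with $g_k=0$ if $r_k=0$. The parameters $\alpha$ and $\rho_k\equiv\rho$ of [3] correspond to $c=2\alpha/(1-\beta_1)$ and $\omega=2\alpha\rho/(1-\beta_2)$. The *admissible* values are

$$0<\lambda\le1,\qquad0<c<1,\qquad0<\omega<2.$$

For $\lambda=1$ the dual variable has no effect on later steps. The case $\lambda=\omega=1$ is the earlier algorithm of Cui and Wang [4], for which we allow all $c\in(0,2)$. The stepsize is of the Polyak type used by López et al. [5].

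In the experiments of [3], suitable values $\lambda<1$ outperform the Cui–Wang algorithm. This suggests the following question.

*How many times faster can the dual variable make the self-adaptive algorithm, and how much of this gain survives if the Cui–Wang algorithm is optimally tuned?*

For $0<\varepsilon\le\frac12$, let $N(\varepsilon;\lambda,c,\omega)$ be the least $n$, possibly $\infty$, such that the iterates of (1.2) with $v_0=0$ satisfy

$$d(x_k,\Gamma)\le\varepsilon\,d(x_0,\Gamma)\quad\text{for all }k\ge n\text{ and all }x_0\in H_1.$$

Let $M(\varepsilon;c)=N(\varepsilon;1,c,1)$ be the corresponding count for the Cui–Wang algorithm. The *gain* is the ratio $M/N$.

The answer depends on a constant $\kappa\ge1$ such that $d(x,D)\le\kappa\|R_TAx\|/\|A\|$ for all $x$. For linear inequalities this is a scaled Hoffman constant. If $T$ is of projection type and $A$ is onto, the condition number $\|A\|\|A^\dagger\|$ is a valid choice. We call the problem *$\delta$-solid*, where $0<\delta\le1$, if

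$$\text{for all }x^*\in\Gamma\text{ and }t>0\text{ there is }z\in B(x^*,t)\text{ with }B(z,\delta t)\subset D.\tag{1.3}$$

This holds for some $\delta$ whenever $D$ is a cone with an interior point, as in both examples of [3]. The solution set $\Gamma$ may have empty interior.

Fix $\varepsilon$, the error-bound constant of $U$, and $\delta\le1/\sqrt2$. As $\kappa\to\infty$, we obtain the following exact orders for the largest gain.

| Cui–Wang parameter | All problems | $\delta$-solid problems |
|---|---|---|
| the same $c$ as in (1.2) | $\kappa^2$ | $\kappa^2$ |
| the best $c$ for the problem | $\kappa^2$ | $\kappa$ |

In particular, there are planar problems on which (1.2) needs $O(\kappa)$ iterations, while every admissible choice of constant parameters with $\lambda=1$ needs $\Omega(\kappa^2)$.

The convergence theorems of [3] give no rates. The closest quantitative results known to us are those of Wang, Hu, Li and Yao [6] and of Cegielski, Reich and Zalas [7]. They prove linear convergence under regularity assumptions for methods of this kind without a dual variable, including self-adaptive ones. Bousselmi et al. [8] compare primal and primal-dual methods through worst-case contraction factors over classes of functions. None of these works determines the largest ratio between the two iteration counts on the same problem.

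Section 2 collects the basic estimates. The upper bounds are proved in Section 3, and the planar lower bounds in Section 4. Section 5 shows that (1.3) cannot be omitted from the bound of order $\kappa$.

## 2. PRELIMINARIES

In this section the parameters are admissible, or else $\lambda=1$ and $c,\omega\in(0,2)$. Put

$$\mu=\lambda^2+2\lambda(c^{-1}-1)>0.$$

The first lemma is the energy computation of [3, Theorem 3.1], carried out for a comparison point that need not be a solution.

**Lemma 2.1.** *For $a\in D$,*

$$\langle g_k,x_k-a\rangle\ge\frac{\|g_k\|^2}{\omega},\qquad\|y_k-a\|^2\le\|x_k-a\|^2-\Big(\frac2\omega-1\Big)\|g_k\|^2.\tag{2.1}$$

*For $a\in H_1$ and $a'\in C$,*

$$\begin{aligned}\|x_{k+1}-a\|^2+\lambda(1-\lambda)\|v_{k+1}\|^2\le{}&\|y_k-a\|^2+\lambda(1-\lambda)\big(\|v_k\|^2-\|v_{k+1}-v_k\|^2\big)\\&-\mu\|v_{k+1}\|^2+2\lambda\langle v_{k+1},a-a'\rangle.\end{aligned}\tag{2.2}$$

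*Proof.* By (1.1), $\langle A^*r_k,x_k-a\rangle\ge\|r_k\|^2$ for $a\in D$. Hence $g_k$ is well defined and (2.1) holds. Applying (1.1) to $U$, we get

$$\langle v_{k+1},y_k-a\rangle\ge c^{-1}\|v_{k+1}\|^2-(1-\lambda)\langle v_{k+1},v_k\rangle-\langle v_{k+1},a-a'\rangle.$$

Insert this into the expansion of $\|y_k-a-\lambda v_{k+1}\|^2$ and use $2\langle v_{k+1},v_k\rangle=\|v_{k+1}\|^2+\|v_k\|^2-\|v_{k+1}-v_k\|^2$. This gives (2.2). □

For $\omega=1$, the choice $a=a'=P_\Gamma x_k$ yields

$$E_{k+1}\le E_k-\Delta_k,\tag{2.3}$$

where

$$E_k=d(x_k,\Gamma)^2+\lambda(1-\lambda)\|v_k\|^2,\qquad\Delta_k=\|g_k\|^2+\lambda(1-\lambda)\|v_{k+1}-v_k\|^2+\mu\|v_{k+1}\|^2.$$

From now on $v_0=0$ and $d_0=d(x_0,\Gamma)$, so that $E_0=d_0^2$. Orbits starting in $\Gamma$ are constant, and we assume $d_0>0$.

Let $\nu\in[0,\infty]$ be the supremum of $d(x,\Gamma)/d(x,C)$ over $x\in D\setminus C$, with $\nu=0$ if $D\subset C$. The next proof compares the iterates with a point that is not a solution, as in the relative loss bounds of online learning [9].

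**Lemma 2.2.** *For admissible parameters, $\nu^2\le4c\,N(\varepsilon;\lambda,c,\omega)$.*

*Proof.* Assume that $N=N(\varepsilon;\lambda,c,\omega)$ is finite. Take $x_0\in D$ and apply Lemma 2.1 with $a=x_0$ and $a'=P_Cx_0$. The last two terms of (2.2) add up to at most

$$\frac{\lambda^2}{\mu}d(x_0,C)^2\le c\,d(x_0,C)^2.$$

Summation gives $\|x_N-x_0\|^2\le cN\,d(x_0,C)^2$. On the other hand, $\|x_N-x_0\|\ge(1-\varepsilon)d_0\ge d_0/2$. □

## 3. THE UPPER BOUND THEOREMS

In this section we assume that there are $\ell,\kappa\ge1$ such that, for all $x\in H_1$,

(A1) $d(x,C)\le\ell\|R_Ux\|$;

(A2) $d(x,D)\le\kappa\|R_TAx\|/\|A\|$.

If $U$ is of projection type, then (A1) holds with $\ell=1$.

**Lemma 3.1.** *If $\nu<\infty$, then the Cui–Wang iterates satisfy*

$$d(x_{k+1},\Gamma)\le(1+\nu)\kappa\|g_k\|+\frac{\nu\ell}{c}\|v_{k+1}\|.$$

*Proof.* By (2.2), $d(x_{k+1},\Gamma)\le d(y_k,\Gamma)$. Passing through $P_Dy_k$, we obtain

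$$d(y_k,\Gamma)\le(1+\nu)d(y_k,D)+\nu\,d(y_k,C).$$

Since $\|g_k\|\ge\|r_k\|/\|A\|$, (2.1) and (A2) give $d(y_k,D)\le d(x_k,D)\le\kappa\|g_k\|$. Finally, (A1) gives $d(y_k,C)\le\ell\|v_{k+1}\|/c$. □

**Theorem 3.1.** *Assume (A1) and (A2). For all admissible $\lambda,c,\omega$,*

$$M(\varepsilon;c)\le3(9\kappa^2+4\ell^2)\log_2(1/\varepsilon)\,N(\varepsilon;\lambda,c,\omega).$$

*Proof.* We may assume that $N=N(\varepsilon;\lambda,c,\omega)$ is finite. Since $N\ge1$, Lemma 2.2 implies

$$(1+\nu)^2\le9N.\tag{3.1}$$

Consequently,

$$K:=(1+\nu)^2\kappa^2+\nu^2\ell^2/c\le(9\kappa^2+4\ell^2)N.$$

For the Cui–Wang iterates, $\Delta_k\ge\|g_k\|^2+\|v_{k+1}\|^2/c$. Lemma 3.1 and the Cauchy–Schwarz inequality give $E_{k+1}\le K\Delta_k$. By (2.3), $(1+1/K)E_{k+1}\le E_k$. Since $K\ge1$, we have $(1+1/K)^K\ge2$, and therefore

$$M(\varepsilon;c)\le\lceil2K\log_2(1/\varepsilon)\rceil\le3K\log_2(1/\varepsilon).\qquad\square$$

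On solid problems, making the step with $U$ much shorter reduces the dependence on $\kappa$ from quadratic to linear. The use of an interior ball to bound a sum of step lengths is classical; see [10].

**Theorem 3.2.** *Assume (A1) and (A2), and let the problem be $\delta$-solid. Then*

$$M\Big(\varepsilon;\frac1{2\kappa}\Big)\le\frac{129\,\ell^2}{\delta^2}\,\kappa\,(1+\nu)^2\,\lceil\log_2(1/\varepsilon)\rceil.$$

*Consequently, for all admissible $\lambda,c,\omega$,*

$$M\Big(\varepsilon;\frac1{2\kappa}\Big)\le\frac{1161\,\ell^2}{\delta^2}\,\kappa\,\lceil\log_2(1/\varepsilon)\rceil\,N(\varepsilon;\lambda,c,\omega).$$

*Proof.* We may assume that $\nu<\infty$. Run the Cui–Wang algorithm with $c=1/(2\kappa)$, suppose that $d(x_n,\Gamma)>d_0/2$ for some $n\ge1$, and put $X=\sqrt{cn}$. All sums below are over $0\le k<n$. By (2.3), $\sum\|v_{k+1}\|^2\le cd_0^2$, so

$$\sum\|v_{k+1}\|\le Xd_0.\tag{3.2}$$

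Let $x^*=P_\Gamma x_0$ and choose $z\in B(x^*,d_0)$ with $B(z,\delta d_0)\subset D$. If $g_k\ne0$, the first inequality in (2.1), with $a=z+\delta d_0g_k/\|g_k\|$, gives

$$\|y_k-z\|^2\le\|x_k-z\|^2-2\delta d_0\|g_k\|.$$

This also holds if $g_k=0$. By (2.2) with $a=z$ and $a'=x^*$,

$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2+2d_0\|v_{k+1}\|.$$

Summing these inequalities and using $\|x_0-z\|\le2d_0$, we find

$$\delta\sum\|g_k\|\le(2+X)d_0.\tag{3.3}$$

The distances $d(x_k,\Gamma)$ do not increase, and $\kappa\le1/c$. Hence Lemma 3.1, (3.2) and (3.3) yield

$$\frac{nd_0}{2}<\frac{1+\nu}{c}\Big(\frac{2+X}{\delta}+\ell X\Big)d_0.$$

If $X\ge1$, this implies $X<8(1+\nu)\ell/\delta$. The same bound is trivial if $X<1$. Thus $n<128\kappa(1+\nu)^2\ell^2/\delta^2$.

The distance to $\Gamma$ is therefore halved within $129\kappa(1+\nu)^2\ell^2/\delta^2$ steps from any point. Repeating this proves the first assertion. The second follows from (3.1). □

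## 4. THE LOWER BOUND THEOREMS

Both upper bounds are attained in order within one family of planar problems. Let $0<\eta<\frac12$, and let $b=(\chi,\psi)$ be a unit vector with $\chi\ge0$ and $\psi>0$. Let $h:\mathbb R\to[0,\infty)$ be convex and vanish on $(-\infty,0]$. For $x=(p,q)\in\mathbb R^2$, put $w=\langle b,x\rangle$ and

$$Ax=(p,\eta w),\qquad F(T)=(-\infty,0]^2,\qquad F(U)=C=\{p\ge h(q)\},\tag{4.1}$$

with $U$ and $T$ of projection type. Then

$$D=\{p\le0,\ w\le0\},\qquad\Gamma=\{0\}\times(-\infty,0],\qquad d(x,\Gamma)^2=p^2+q_+^2.$$

The cone $D$ contains the negative quadrant, so the problem is $1/\sqrt2$-solid. Since $x-(p_+,0)-w_+b\in D$ and $1\le\|A\|^2\le1+\eta^2$, the least constant in (A2) is at most $2/\eta$. The point $x=(0,1)$ shows that it is at least $1/\eta$. Thus

$$\ell=1,\qquad1/\eta\le\kappa\le2/\eta.$$

The examples work as follows. While the heavily weighted inequality $p\le0$ is violated, the self-adaptive step can almost ignore the inequality $w\le0$. For $\lambda=1$, the step with $U$ renews the violation at every iteration. The dual variable weakens or delays this push, which allows a long step to occur.

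We shall use the following description of $P_C$. Let $y=(\bar p,\bar q)$, let $h$ be $L$-Lipschitz on $(-\infty,\bar q]$, and put $e=(h(\bar q)-\bar p)_+$. Then

$$P_Cy=y+s(1,-\xi),\qquad0\le\xi\le L,\qquad\frac{e}{1+L^2}\le s\le e.\tag{4.2}$$

Indeed, for $y\notin C$ the normal cone of $C$ gives this form with $\xi\in\partial h(\bar q-s\xi)$. Moreover, $\bar p+s=h(\bar q-s\xi)$ lies between $h(\bar q)-L^2s$ and $h(\bar q)$.

Write $x_k=(p_k,q_k)$, $y_k=(\bar p_k,\bar q_k)$ and $w_k=\langle b,x_k\rangle$.

**Lemma 4.1.** *Apply (1.2) to (4.1) with $\omega=1$ and admissible $\lambda,c$.*

(a) *We have $\bar p_k\le p_k$ and $q_{k+1}\le\bar q_k\le q_k\le d_0$. Moreover,*

$$p_{k+1}-\bar p_k\le\lambda\|v_{k+1}\|,\qquad\|v_{k+1}\|\le c\big(h(\bar q_k)+|\bar p_k|+(1-\lambda)\|v_k\|\big).\tag{4.3}$$

(b) *If $p_k\le0$, then $y_k$ is the projection of $x_k$ onto $\{w\le0\}$. If $p_k>0$ and $q_k>0$, then*

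$$\bar p_k=-\frac{\eta^2\psi w_k\bar q_k}{p_k+\eta^2\chi w_k},\qquad q_k-\bar q_k\le\Big(1+\frac{\eta^2w_k^2}{p_k^2}\Big)\eta^2\psi w_k.\tag{4.4}$$

(c) *For $n\ge1$ and $j\ge2n$,*

$$d(x_j,\Gamma)^2\le(q_n)_+^2+\frac{6d_0^2}{c\lambda n}.$$

*Proof.* (a) Both coordinates of $g_k$ are nonnegative. With $z_k=y_k+(1-\lambda)v_k$, the vector $v_{k+1}=c(z_k-P_Cz_k)$ has nonnegative second coordinate and norm $c\,d(z_k,C)$. The assertions follow, since $d(y_k,C)\le h(\bar q_k)+|\bar p_k|$.

(b) If $p_k\le0$, then $g_k=(w_k)_+b$. If $p_k,q_k>0$, then $r_k=Ax_k$ and $A^*r_k=(p_k,0)+\eta^2w_kb$. The identity $\langle A^*r_k,y_k\rangle=0$ gives the first formula in (4.4). The bound $\|A^*r_k\|\ge p_k$ gives the second.

(c) By (2.3), there is $k\in[n,2n)$ with $\Delta_k\le d_0^2/n$. We have

$$x_{k+1}-P_Cz_k=(1-\lambda)(v_{k+1}-v_k)+(c^{-1}-1)v_{k+1}.$$

Since $C\subset\{p\ge0\}$, the Cauchy–Schwarz inequality yields

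$$(-p_{k+1})_+^2\le\Big(\frac{1-\lambda}{\lambda}+\frac{c^{-1}-1}{2\lambda}\Big)\Delta_k\le\frac{\Delta_k}{c\lambda}.$$

Also, $(p_k)_+\le\|r_k\|\le2\|g_k\|$. Hence, by (a),

$$(p_{k+1})_+^2\le(2\|g_k\|+\lambda\|v_{k+1}\|)^2\le5\Delta_k.$$

Finally, $\lambda\|v_{k+1}\|^2\le\Delta_k/\lambda$. Therefore $E_{k+1}\le(q_n)_+^2+6\Delta_k/(c\lambda)$, and (c) follows because $E_j$ does not increase. □

We first show that a gain of order $\kappa^2$ occurs for every $\lambda<1$ and every admissible $c$.

**Theorem 4.1.** *Let $\lambda,c\in(0,1)$ and $0<\varepsilon\le\frac12$. There are $t,K>0$ such that, for all sufficiently small $\eta$, problem (4.1) with $A=\operatorname{diag}(1,\eta)$ and $h(q)=t\eta q_+$ satisfies*

$$N(\varepsilon;\lambda,c,1)\le K,\qquad M(\varepsilon;c)\ge\frac1{K\eta^2}.$$

*Proof.* Here $b=(0,1)$. Put $\bar c=c\lambda/(1-c+c\lambda)$. Since $\bar c<c$, we can choose $t$ with

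$$\frac{2\sqrt{1-c}}{c}<t<\frac{2\sqrt{1-\bar c}}{\bar c}.\tag{4.5}$$

First, we estimate $N$. Suppose that $q_{n+1}>0$, where $n\ge2$. By Lemma 4.1(a) and (b), for all $k\le n$,

$$\bar q_k\ge q_{n+1}>0,\qquad p_k>0>\bar p_k,\qquad p_k|\bar p_k|\ge\eta^2\bar q_k^2.$$

Summing (4.3) and using $v_0=0$, we obtain

$$\sum_{k=0}^{n-1}(p_{k+1}+|\bar p_k|)\le\lambda\sum_{k=0}^{n-1}\|v_{k+1}\|\le\bar c\sum_{k=0}^{n-1}(t\eta\bar q_k+|\bar p_k|).$$

The arithmetic-geometric mean inequality gives $p_k+(1-\bar c)|\bar p_k|\ge2\sqrt{1-\bar c}\,\eta\bar q_k$. Using this for $1\le k<n$, we find

$$\big(2\sqrt{1-\bar c}-\bar ct\big)(n-1)q_{n+1}\le\bar ct\,d_0.$$

By (4.5), $(q_n)_+=O(d_0/n)$, uniformly in $\eta$ and $x_0$. Lemma 4.1(c) now bounds $N$ independently of $\eta$.

Next, run the Cui–Wang algorithm from $x_0=(\eta\sqrt{1-c},1)$. Suppose that $p_k\ge\eta\sqrt{1-c}\,q_k>0$. By (4.4),

$$\bar q_k\ge(1-O(\eta^2))q_k,\qquad-\frac{\eta\bar q_k}{\sqrt{1-c}}\le\bar p_k<0.$$

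Then (4.2), with $L=t\eta$, gives $q_{k+1}\ge(1-O(\eta^2))q_k$ and

$$p_{k+1}\ge\eta\bar q_k\big(ct-\sqrt{1-c}-O(\eta^2)\big)\ge\eta\sqrt{1-c}\,q_{k+1}.$$

The last step holds for small $\eta$ by (4.5). All implied constants depend only on $c$ and $t$. By induction,

$$d(x_k,\Gamma)\ge q_k\ge(1-O(\eta^2))^k.$$

Since $d_0\le\sqrt{1+\eta^2}$, the lower bound for $M$ follows. □

The next problem is built so that no retuning of $c$ or $\omega$ can replace the dual variable.

**Theorem 4.2.** *Let $0<\varepsilon\le\frac12$. There is $K>0$, depending only on $\varepsilon$, with the following property. For all sufficiently small $\eta$, put $\lambda=\varepsilon\eta/8$ and consider (4.1) with*

$$\psi=\frac{20\sqrt\lambda}{\varepsilon},\qquad h(q)=\begin{cases}0,&q\le1,\\ \psi(q-1)^2/2,&1\le q\le2,\\ \psi(q-3/2),&q\ge2.\end{cases}$$

*Then*

$$N(\varepsilon;\lambda,1-\lambda,1)\le\frac K\eta,\tag{4.6}$$

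*whereas*

$$N(\varepsilon;1,c,\omega)\ge\frac1{K\eta^2}\tag{4.7}$$

*for all $(c,\omega)\in(0,1)\times(0,2)$ and all $(c,\omega)\in(0,2)\times(0,1]$.*

*Proof.* Note that $\psi^2=50\eta/\varepsilon$. Throughout, implied constants depend only on $\varepsilon$.

We first prove (4.6), so that $c=1-\lambda$ and $\omega=1$. Put $m=\psi\varepsilon d_0/2=10\sqrt\lambda\,d_0$. By (2.3),

$$\lambda\|v_k\|\le\sqrt{2\lambda}\,d_0\le m/7\quad\text{for all }k.\tag{4.8}$$

Let $n=\lceil1/\lambda\rceil+2$. We claim that $q_n\le\varepsilon d_0/2$. Suppose otherwise. Then $\psi\bar q_k>m$ for all $k<n$.

We show that $p_j\le0$ for some $j\le2$. If $p_0,p_1,p_2>0$, then (4.3) and (4.4) give

$$p_{k+1}+|\bar p_k|\le\lambda\|v_{k+1}\|,\qquad k=0,1.$$

Since $h(\bar q_k)\le\psi d_0$, the second inequality in (4.3) then yields $\|v_{k+1}\|\le\|v_k\|+2\psi d_0$ for $k=0,1$. As $\lambda\psi d_0=\eta m/4$, we obtain

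$$p_1\le\eta m/2,\qquad|\bar p_1|\le\eta m.$$

But $w_1\ge\psi q_1>m$, so (4.4) implies

$$|\bar p_1|\ge\frac{\eta^2m^2}{p_1+\eta^2m}\ge\frac{\eta m}{1/2+\eta}>\eta m.$$

This contradiction gives the required $j$.

Whenever $k<n$ and $p_k\le0$, Lemma 4.1(b) gives $\bar p_k\le-\psi\bar q_k/\chi<-m$. Then $p_{k+1}<0$ by (4.8). Hence $\bar p_k<-m$ for all $2\le k<n$.

Let $-u_k$ be the first coordinate of $v_k$, so that $u_k\ge0$. Since $C\subset\{p\ge0\}$, for $2\le k<n$ we have

$$u_{k+1}\ge(1-\lambda)\big(m+(1-\lambda)u_k\big)\ge u_k+\frac m2-2\lambda u_k\ge u_k+\frac{3m}{14}.$$

Thus $\lambda u_n\ge3m/14$, which contradicts (4.8). The claim is proved. Applying Lemma 4.1(c) with $\max\{n,\lceil8/(c\lambda\varepsilon^2)\rceil\}$ in place of $n$, we obtain (4.6).

Next, we prove (4.7). The problem is unchanged, but (1.2) is now run with its parameter $\lambda$ equal to $1$. Let $c_0\ge800$ be a constant depending only on $\varepsilon$, to be fixed below.

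The point $(-\psi,\chi)\in D$ has distance $1$ from $\Gamma$ and distance $\psi$ from $C$. Hence $\nu\ge1/\psi$. If $c\le c_0\eta$, Lemma 2.2 gives

$$N(\varepsilon;1,c,\omega)\ge\frac1{4c\psi^2}\ge\frac{\varepsilon}{200c_0\eta^2}.$$

Assume therefore that $c>c_0\eta$, and put

$$\zeta=\eta\psi,\qquad\sigma=\sqrt{800\eta/c}\in[\eta,1],\qquad J=[1+\sigma/2,\,1+\sigma].$$

Then

$$100\zeta\le c\,h(q)\le400\zeta\quad\text{for }q\in J.\tag{4.9}$$

Consider one iteration $(p,q)\mapsto(\bar p,\bar q)\mapsto(p',q')$ with $q\in J$ and $4\zeta\le p\le\psi$. Here $w=\psi q+\chi p\le3\psi$. For $\omega=1$, (4.4) gives $q-\bar q\le6\zeta^2$. The numerator of the fraction for $\bar p$ is then $\zeta^2q^2+O(\eta\zeta p)$, and its denominator is $p(1+O(\eta))$. Since the step $g_k$ is proportional to $\omega$, for all $\omega\in(0,2)$ we obtain

$$\bar p=(1-\omega)p-\frac{\omega\zeta^2q^2}{p}+O(\eta\zeta),\qquad0\le q-\bar q\le12\zeta^2.\tag{4.10}$$

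By (4.2), with $L=\psi\sigma$ and $e=(h(\bar q)-\bar p)_+$,

$$p'=\bar p+cs,\qquad0\le\bar q-q'\le cs\psi\sigma,\qquad\frac{e}{1+\psi^2}\le s\le e.\tag{4.11}$$

Take $q_0=1+\sigma$. We show that $p_0\le400\zeta$ can be chosen so that

$$4\zeta\le p_k\le\psi\quad\text{and}\quad cs=O(\zeta)\tag{4.12}$$

at every iteration with $q_k\in J$.

*Case 1: $0<\omega\le1$ and $c<2$.* Take $p_0=4\zeta$. If $4\zeta\le p\le\psi$ and $q\in J$, then $-2\zeta\le\bar p\le p$, the lower bound coming from (4.10). Hence $cs\le404\zeta$ by (4.9). The function $\bar p\mapsto\bar p+\frac c2(h(\bar q)-\bar p)_+$ is nondecreasing, so

$$p'\ge-2\zeta+\frac c2h(\bar q)\ge48\zeta-O(\zeta^2)\ge4\zeta.$$

Also, $p'\le\max\{p,\ h(q)+404\zeta\}\le\psi$, because $h(q)\le\psi/2$. This proves (4.12) by induction.

*Case 2: $1<\omega<2$ and $c<1$.* For $q\in J$ and $39\zeta\le p\le401\zeta$, define

$$\Phi_q(p)=(1-c)\Big((1-\omega)p-\frac{\omega\zeta^2q^2}{p}\Big)+c\,h(q).$$

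In this range $\bar p<0$ and $\bar p=O(\zeta)$. Since $\psi^2=O(\eta)$, (4.9)–(4.11) give

$$cs=O(\zeta),\qquad p'=\Phi_q(p)+O(\eta\zeta),\qquad q-q'=O(\zeta\psi\sigma).$$

Differentiation shows that $|\Phi_q'|\le1-c$ and $\Phi_q'\le\frac12$. By (4.9), $\Phi_q(40\zeta)>40\zeta$ and $\Phi_q(400\zeta)<400\zeta$. Thus $\Phi_q$ has a unique fixed point $p^*(q)\in[40\zeta,400\zeta]$. Implicit differentiation gives

$$\Big|\frac{dp^*}{dq}\Big|=O(\zeta+c\psi\sigma)=O(\zeta/\sigma).$$

Therefore, if $q'\in J$ as well,

$$|p'-p^*(q')|\le(1-c)|p-p^*(q)|+K_0\eta\zeta,$$

where $K_0$ depends only on $\varepsilon$, and not on $c_0$. Fix $c_0=\max\{800,K_0\}$ and take $p_0=p^*(q_0)$. Since $K_0\eta\le c$, induction gives $|p_k-p^*(q_k)|\le\zeta$ as long as $q_k\in J$. This proves (4.12).

In both cases, (4.10)–(4.12) show that $q_k$ decreases by $O(\zeta\psi\sigma)$ per iteration while it lies in $J$. The interval $J$ has length $\sigma/2$. Hence $q_k$ stays in $J$ for

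$$\Omega\big(1/(\zeta\psi)\big)=\Omega(\eta^{-2})$$

iterations. During that time, $d(x_k,\Gamma)\ge1+\sigma/2>d_0/2$. This proves (4.7). □

**Remark 4.1.** In Theorem 4.1, $\kappa=1/\eta$ is the ordinary condition number of $A$. In Theorem 4.2, $\kappa$ is the error-bound constant in (A2), and the ratio of the singular values of $A$ is larger. The problem in Theorem 4.2 depends on $\varepsilon$. That theorem concerns a fixed accuracy, constant parameters and $v_0=0$, and it makes no assertion about asymptotic linear rates.

## 5. AN EXAMPLE WITHOUT INTERIOR POINTS

The following example supplies the remaining entry of the table in Section 1.

**Example 5.1.** Let $H_1=H_2=\mathbb R^3$, $A=I$ and $0<\eta<\frac12$. Let $U$ be of projection type with $C=\{x:x^{(1)}\ge0\}$, where $x^{(i)}$ denotes the $i$th coordinate. Put

$$a=(-\eta,0,1),\qquad a'=(0,\eta,1),$$

$$Z=\{x:x^{(2)}=0,\ |x^{(1)}|\le\eta x^{(3)}\},\qquad Z'=\{ta':t\ge0\}.$$

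Define $T$ by $R_T=I-S$, where

$$Sx=\begin{cases}P_{\mathbb Ra'}x,&x\in Z,\\ P_{\mathbb Ra}x,&x\in Z',\\ 0,&\text{otherwise.}\end{cases}$$

Then $\langle R_Tx,x\rangle=\|R_Tx\|^2$ and $\|R_Tx\|\ge\eta\|x\|/2$. Hence $T$ is demicontractive, $I-T$ is demiclosed at the origin, and $\Gamma=D=\{0\}$. Assumptions (A1) and (A2) hold with $\ell=1$ and $\kappa=2/\eta$. For $\omega=1$ we have $y_k=Sx_k$.

Start the Cui–Wang algorithm at $a'$, with any $c\in(0,2)$. Its iterates alternate between $Z'$ and $Z$. Each application of $S$ multiplies the norm by at least $(1+\eta^2)^{-1}$. Each step with $U$ multiplies it by at least $(1+\eta^2)^{-1/2}$. Therefore

$$\inf_{0<c<2}M(\varepsilon;c)\ge\frac{2\ln(1/\varepsilon)}{3\eta^2}.$$

Now fix $\lambda,c\in(0,1)$ and run (1.2) with $\omega=1$ from any $x_0$. Every $v_k$ is a nonpositive multiple of $(1,0,0)$. We claim that $y_k=0$ for some $k\le3$.

Otherwise $y_0,\dots,y_3$ are alternately positive multiples of $a$ and $a'$, in one of the two possible orders. Choose $k\le1$ such that $y_k$ is a multiple of $a$. Then $v_{k+1}\ne0$. Since $y_{k+1}$ is a multiple of $a'$, we get $v_{k+2}=c(1-\lambda)v_{k+1}\ne0$. The first two coordinates of $x_{k+2}$ are then positive. Hence $x_{k+2}\notin Z\cup Z'$ and $y_{k+2}=0$, a contradiction.

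Once $y_k=0$, the point $x_{k+1}=-\lambda v_{k+1}$ lies on the first coordinate axis, so $y_{k+1}=0$ too. From then on, $v_k$ is multiplied by $c(1-\lambda)$ at each step. By (2.3), $\|v_k\|\le d_0/\sqrt{\lambda(1-\lambda)}$ for all $k$. Hence

$$N(\varepsilon;\lambda,c,1)=O(\ln(1/\varepsilon)),$$

with a constant depending only on $\lambda$ and $c$. The gain over the optimally tuned Cui–Wang algorithm is thus $\Omega(\kappa^2)$, which matches Theorem 3.1 for fixed $\varepsilon$.

The operator $T$ in this example is discontinuous. We do not know whether the gain over the optimally tuned algorithm can exceed order $\kappa$ when both operators are of projection type and (1.3) is not assumed.
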